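# The Price of an Unknown Jammer: Layered Coding for Arbitrarily Varying Remote Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an arbitrarily varying remote source (AVRS), a jammer who sees the data corrupts both the encoder's observation and the decoder's side information. The rate distortion function lies between a maximin bound, which is the rate needed against an announced memoryless jamming strategy, and a minimax bound. We determine how much the jammer can gain by keeping its strategy secret, for finite alphabets and for codes with shared randomness or a stochastic encoder.

For every AVRS, distortion $D+\epsilon d_{\max}$ is achievable at $(\tfrac12+o(1))\ln^2(1/\epsilon)$ times the maximin rate for distortion $D$. The $o(1)$ term vanishes as $\epsilon\to0$ and does not depend on the source, the channel or the alphabets. The constant $\tfrac12$ is the best possible. For the minimax bound, the corresponding factor is of order $1/\epsilon$.

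Our code is layered, and the decoder stops once it has decoded enough layers. We show that it is exactly optimal when the side information is conditionally degraded: given a label seen by both terminals, the jammer's channels are ordered by degradation. For a two-bit source of this kind, the rate distortion function contains a dilogarithm and lies strictly between the two known bounds whenever it is positive.

## I. Introduction

The arbitrarily varying remote source (AVRS) of Budkuley, Dey and Prabhakaran [1] is a compression problem in which a jammer controls what both terminals see. An independent and identically distributed (i.i.d.) block $\mathbf X$ enters a memoryless channel $W_{Y,Z|X,J}$. The jammer chooses the other input $\mathbf J$ with knowledge of $\mathbf X$ and of the coding scheme. The encoder sees $\mathbf Y$ and sends a message $M$. From $M$ and $\mathbf Z$, the decoder must estimate $\mathbf X$ within a prescribed distortion, whatever the jammer does.

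Without a jammer, this is remote source coding [3] with decoder side information [4]. Without side information, it is close to the source coding game [5] and to minimax noisy source coding [6]. For the general model, [1] gave a maximin lower bound $R_L^*$ and a minimax upper bound $R_U^*$ under randomized coding. Budkuley, Dey, Jaggi and Prabhakaran [2] proved the same bounds under a stricter distortion criterion, and showed that private randomness at the encoder suffices. Watanabe and Kuzuoka [7] had earlier obtained bounds of this form for a directly observed source with constrained side information, along with a condition under which they meet.

These results do not say where the rate distortion function lies between the bounds. The lower bound is the rate we would pay if the jammer announced a memoryless strategy before the code was designed. The upper bound sends one description, which must be accurate enough for every strategy and decodable under every strategy. The strategy that requires the most accuracy may, however, differ from the one that makes decoding hardest. We therefore send many layers, and bin each layer only against those strategies for which the earlier layers are insufficient. This gives the following results, all for finite alphabets and the codes of [2].

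- For every AVRS, $R(D+\epsilon d_{\max})\le(\tfrac12+o(1))\ln^2(1/\epsilon)\,R_L^*(D)$ as $\epsilon\to0$, uniformly in the AVRS. No coding scheme can improve the constant $\tfrac12$ (Theorem 2).
- The layered code attains the rate distortion function of every conditionally degraded AVRS. The order of degradation may change with the label (Theorem 4).
- We evaluate the rate distortion function of a two-bit AVRS in closed form. It has no formula with a fixed number of auxiliary variables on fixed finite alphabets, so the characterization in Theorem 4 cannot be reduced to that form (Theorem 6).

Layered binning for degraded side information is due to Heegard and Berger [8], and its connection with unknown side information was noted in [7]. Layering over a continuum of side information qualities was studied in [9], for expected distortion under fading. Watanabe [10] solved the two-decoder problem for a product of two sources degraded in opposite orders. The converse of Theorem 4 uses the known device of enhancing side information until it is degraded (cf. [10], [11]). The converse of Theorem 2 uses the derivative identity behind the area theorem [12].

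The new ingredients come from the convexity of the jammer's strategy set. Convexity yields descriptions that are expensive to decode only under strategies for which they are more accurate than necessary (Lemma 8). We release these descriptions on exponentially growing fractions of the block. Convexity also reduces the optimality of the layered code to a statement about a single sequence of strategies.

Section II describes the model and Section III states the results. Sections IV–VI prove Theorems 1, 2 and 4, and Section VII concludes. The appendices treat the two-bit source.

## II. Notation and Problem Setup

### A. Notation and Preliminaries

All alphabets are finite. Boldface symbols are sequences of length $n$, and $\mathbf x_{\setminus i}$ is $\mathbf x$ without its $i$th entry. We write $U^l=(U_1,\dots,U_l)$, with $U^0$ empty. The type of $\mathbf x$ is $T_{\mathbf x}$, and $T_{\mathbf j|\mathbf x}$ is a conditional type. Distributions are compared in the $l_\infty$ norm, and $\mathcal T^n_\delta(P_X)=\{\mathbf x:\|T_{\mathbf x}-P_X\|\le\delta\}$.

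Information is measured in bits, $\ln$ is the natural logarithm, $h_2$ is the binary entropy, and $t^+=\max(t,0)$. A channel is a *degraded version* of another if it can be obtained by passing the output of the latter through a further channel.

### B. The Problem Setup

The source is i.i.d. with law $P_X$ of full support. The channel $W_{Y,Z|X,J}$ is memoryless. The distortion measure is $d:\mathcal X\times\widetilde{\mathcal X}\to[0,d_{\max}]$, and it is averaged over the positions of a block.

An $(n,R)$ randomized code is a random pair of maps $\Psi:\mathcal Y^n\to\{1,\dots,2^{nR}\}$ and $\Phi:\{1,\dots,2^{nR}\}\times\mathcal Z^n\to\widetilde{\mathcal X}^n$. Its realization $\Theta$ is hidden from the jammer. As in [2], its maximum distortion is

$$D^{(n)}=\max_{\mathbf x\in\mathcal T^n_{\delta_0}(P_X)}\ \max_{\mathbf j\in\mathcal J^n}\ \mathbb E\big[d(\mathbf x,\Phi(\Psi(\mathbf Y),\mathbf Z))\big],$$

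where $\delta_0\to0$ and $\sqrt n\,\delta_0\to\infty$. Since $\mathbf X$ is typical with probability tending to one, the distortion averaged over the source is at most $D^{(n)}+o(1)$ under every randomized jamming strategy.

A rate $R$ is achievable at $D$ if, for each $\epsilon>0$ and all large $n$, some $(n,R)$ code has $D^{(n)}\le D+\epsilon$. Let $R(D)$ be the infimum of these rates. By [2, Theorem 2], $R(D)$ is unchanged if only the encoder may randomize. All our results therefore hold for both kinds of code.

Let $\mathscr Q$ be the set of conditional distributions $Q=Q_{J|X}$, which we call *strategies*. Write $P^Q$ for the law $P_XQW$, and $I_Q$ and $\mathbb E_Q$ for quantities computed under it. Auxiliary variables are always generated from $Y$ alone. Throughout, we assume

$$D\ge D_0:=\min_{P_{\widetilde X|Y,Z}}\max_{Q\in\mathscr Q}\mathbb E_Q\,d(X,\widetilde X).$$

The bounds of [2, Theorem 1] are $R_L^*(D)\le R(D)\le R_U^*(D)$, where

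$$R_L^*(D)=\max_{Q}\min_{P_{U|Y},\,\zeta}I_Q(U;Y|Z),\qquad R_U^*(D)=\min_{P_{U|Y},\,\zeta}\max_{Q}I_Q(U;Y|Z).$$

In $R_L^*$, the constraint $\mathbb E_Q\,d(X,\zeta(U,Z))\le D$ is imposed for the given $Q$. In $R_U^*$, it is imposed for every $Q$.

## III. The Main Result

A *layered test channel* is a conditional law $P_{U^N|Y}$, with any finite $N$ and any finite alphabets. For such a channel, define

$$r_l(Q)=I_Q(U_l;Y|U^{l-1},Z),\qquad \Delta_l(Q)=\min_\zeta\mathbb E_Q\,d(X,\zeta(U^l,Z)).$$

The distortion $\Delta_l(Q)$ is nonincreasing in $l$. Both functions are continuous and concave in $Q$. Indeed, $\Delta_l$ is a minimum of affine functions, and $r_l=H(U_l|U^{l-1},Z)-H(U_l|U^{l-1},Y)$ is a concave function minus an affine one.

For $\mathscr K\subseteq\mathscr Q$, let

$$\Lambda(\mathscr K,D)=\inf\ \sum_{l=1}^N\sup\big\{r_l(Q):Q\in\mathscr K,\ \Delta_{l-1}(Q)>D\big\}.\tag{1}$$

The infimum is over layered test channels with $\Delta_N(Q)\le D$ for all $Q\in\mathscr K$, and an empty supremum is zero. This quantity is nondecreasing in $\mathscr K$ and nonincreasing in $D$. Put $\mathscr Q(P)=\{Q:P^Q_Y=P\}$, and define

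$$R^*(D)=\sup_{P:\,\mathscr Q(P)\ne\emptyset}\ \sup_{\epsilon>0}\ \Lambda(\mathscr Q(P),D+\epsilon).$$

**Theorem 1.** *For every AVRS, $R_L^*(D)\le R(D)\le R^*(D)\le R_U^*(D)$.*

The proof is in Section IV. To state the main result, let $\Gamma(\epsilon)$ be the smallest number such that

$$R(D+\epsilon d_{\max})\le\Gamma(\epsilon)\,R_L^*(D)$$

for every AVRS and every $D\ge D_0$.

**Theorem 2.** *If $L=\ln(1/\epsilon)\ge1$, then*

$$\Gamma(\epsilon)\le\tfrac12L^2+(L+2)\Big(\tfrac32+\ln(L^2+1)\Big).\tag{2}$$

*Moreover,*

$$\lim_{\epsilon\to0}\frac{\Gamma(\epsilon)}{\ln^2(1/\epsilon)}=\frac12.$$

The proof is in Section V.

**Remark 3.** (i) At $\kappa$ times the maximin rate, the worst-case excess distortion is thus $d_{\max}e^{-(1+o(1))\sqrt{2\kappa}}$ as $\kappa\to\infty$. The minimax bound guarantees only order $d_{\max}/\kappa$, as shown in Section V-C.

(ii) There is also a comparison at equal distortions. Let $D>D_0$ and $R_L^*(D)>0$, and choose $\epsilon$ so that $\epsilon d_{\max}=(D-D_0)R_L^*(D)/\log|\mathcal Y|$. The function $R_L^*$ is convex and at most $\log|\mathcal Y|$, so $R_L^*(D-\epsilon d_{\max})\le2R_L^*(D)$. Hence $R(D)\le2\Gamma(\epsilon)R_L^*(D)$.

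We turn to exact optimality. A *symmetry group* of an AVRS is a finite group $G$, possibly trivial, that acts on $\mathcal X,\mathcal J,\mathcal Y,\mathcal Z,\widetilde{\mathcal X}$ and leaves $P_X$, $W$ and $d$ invariant. A strategy is *invariant* if $Q(gj|gx)=Q(j|x)$ for all $g\in G$. A *label* is a function $A=a(Y)$ that, for all channel inputs, almost surely equals a fixed function of $Z$.

We call an AVRS *conditionally degraded* if it has a symmetry group and a label with the following property. Take any two invariant strategies $Q,Q'$ with the same $Y$-marginal $P$, and any label value $\alpha$. On the inputs $\{y:a(y)=\alpha,\ P(y)>0\}$, one of the channels $P^Q_{Z|Y}$ and $P^{Q'}_{Z|Y}$ is a degraded version of the other.

**Theorem 4.** *For every conditionally degraded AVRS, $R(D)=R^*(D)$.*

The proof is in Section VI.

**Remark 5.** The hypothesis holds if, on each label, invariant strategies induce erasure channels, or induce binary symmetric channels. The parameters may depend on the label and the strategy in any way.

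If the jammer had to hold one action for the entire block, this class would contain index coding with vanishing bit error rate. To see this, let $X$ be a fair bit with Hamming distortion and $D=0$. The channel draws a uniform message index $A$ and a fair bit $B$, and sets $Y=(A,X\oplus B)$. Action $j$ reveals $j$ and $A$. It also reveals $(X,B)$ if receiver $j$ has message $A$, only $B$ if it wants that message, and only $X$ otherwise. Flipping $X$, $B$ and $\widetilde X$ together is a symmetry, and invariant strategies give channels equivalent to erasure channels on each label.

Finally, consider the following *two-bit source*. Let $X=(S,B)$ consist of two independent fair bits, let $Y=S$, and let $d$ count the wrongly reproduced bits. The jammer has two actions, and $Z$ reveals the action. Action $1$ shows $B$ and erases $S$. Action $0$ erases $B$, and erases $S$ with probability $\tfrac12$.

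By a *finite-letter formula* we mean an expression in $D$, real constants and finitely many real variables, such as the entries of distributions on fixed finite alphabets. It may use arithmetic, $\exp$, $\ln$, and infima and suprema subject to Boolean combinations of inequalities between such expressions.

**Theorem 6.** *For the two-bit source, let $\tfrac12\le D<\tfrac34$ and $v=2(1-D)$. Then*

$$R(D)=\frac{v}{2\ln2}\Big(\operatorname{Li}_2(v)+\tfrac12\ln^2v-\frac{\pi^2}{12}\Big),\qquad \operatorname{Li}_2(v)=\sum_{k\ge1}\frac{v^k}{k^2},\tag{3}$$

*and*

$$R_L^*(D)=\tfrac12(1-h_2(v))<R(D)<1-h_2(v)=R_U^*(D).$$

*No finite-letter formula equals $R(D)$ on a nonempty open subinterval of this range.*

The proof is in Appendices A and B.

**Remark 7.** At $D=\tfrac12$, the three rates are $\tfrac12$, $\pi^2/(24\ln2)\approx0.593$ and $1$. Here the jammer affects only $Z$. It is stated in [1, Section III] that the two bounds agree in this case. The example shows that the statement needs a further hypothesis, because the two minimizations have different feasible sets. The last assertion of Theorem 6 does not concern characterizations with unbounded auxiliary alphabets, such as those in [16], [17].

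## IV. Proof of Theorem 1

The first inequality is from [2], and the last follows by taking $N=1$ in (1). We prove $R(D)\le R^*(D)$. Each layer combines channel simulation by types [14] with binning and maximum mutual information decoding [13]. Fix $\epsilon>0$.

*Code Construction:*

- For each feasible marginal $P$, choose a layered test channel with $N\ge1$ and $\Delta_N\le D+\epsilon$ on $\mathscr Q(P)$. Choose it so that the terms $\rho_1,\dots,\rho_N$ of (1), for $\mathscr Q(P)$ at level $D+\epsilon$, sum to at most $R^*(D)+\epsilon$. Put $\gamma=\epsilon/N$.

- A *rule* is a number $\ell\in\{0,\dots,N\}$ together with a randomized estimator $\zeta(U^\ell,Z)$. It *serves* $Q$ if
$$r_l(Q)<\rho_l+\gamma\quad(l\le\ell),\qquad \mathbb E_Q\,d(X,\zeta(U^\ell,Z))<D+2\epsilon.\tag{4}$$

- Let $\mu$ be the law of $(Y,Z)$ under some member of $\mathscr Q(P)$. One rule serves the whole compact convex set $\mathscr K=\{Q:P^Q_{Y,Z}=\mu\}$. To construct it, let $\ell$ be the least index with $\max_{\mathscr K}\Delta_\ell\le D+\epsilon$. For $l\le\ell$, some member of $\mathscr K$ has $\Delta_{l-1}>D+\epsilon$. Since $r_l$ is constant on $\mathscr K$, it is at most $\rho_l$ there. The minimax theorem gives one randomized $\zeta$ with distortion at most $D+\epsilon$ on $\mathscr K$.

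- Condition (4) is open in $Q$. By compactness, there is $\delta_\mu>0$ such that this rule serves every $Q\in\mathscr Q$ with $\|P^Q_{Y,Z}-\mu\|\le3\delta_\mu$. Retain finitely many $\mu$ whose open $\delta_\mu$-balls cover the laws arising from $\mathscr Q(P)$.

- By compactness again, there is $\delta_P>0$ such that $P^Q_{Y,Z}$ lies in one of these balls whenever $\|P^Q_Y-P\|\le3\delta_P$. Retain finitely many $P$ whose open $\delta_P$-balls cover all feasible marginals.

- For each retained $P$, each layer $l$, each sequence $\mathbf u^{l-1}$ and each compatible joint type $T$ of $(Y,U^l)$, the terminals share an infinite list of independent sequences. Each entry is uniform among the $\mathbf u$ for which $(\mathbf u^{l-1},\mathbf u)$ has the type prescribed by $T$. Each entry has an independent uniform bin index of $\lceil n(\rho_l+4\gamma)\rceil$ bits. All lists are independent.

*Encoder operations:*

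- The encoder announces a retained $P$ with $\|T_{\mathbf y}-P\|\le2\delta_P$. It also sends the entries of $\mathbf y$ at $\lceil\sqrt n\rceil$ shared, independent, uniform positions.

- For $l=1,\dots,N$, it draws a tentative sequence memorylessly from $P_{U_l|Y,U^{l-1}}$. It computes the joint type $T$ of this sequence with $(\mathbf y,\mathbf u^{l-1})$. It then takes $\mathbf u_l$ to be the first entry of the corresponding list with that same joint type, and sends $T$ and the bin index of this entry.

The rate is at most $R^*(D)+5\epsilon+o(1)$.

*Decoder operations:*

- The decoder forms the empirical law $\hat\mu$ of $(y_i,z_i)$ at the sampled positions. Among the $\mu$ retained for $P$, it picks one with $\|\hat\mu-\mu\|\le2\delta_\mu$, and adopts the corresponding rule $(\ell,\zeta)$.

- For $l=1,\dots,\ell$, it examines the first $2^{n(I_T(U_l;Y|U^{l-1})+\gamma)}$ entries of the list. Among those with the received bin index, it selects one that maximizes the empirical information $I(\mathbf u;\mathbf z|\mathbf u^{l-1})$. Finally, it applies $\zeta$ at each position.

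Whenever a required choice does not exist, an arbitrary one is made.

*Maximum distortion analysis:*

Fix $\mathbf x\in\mathcal T^n_{\delta_0}(P_X)$ and $\mathbf j$, and put $Q=T_{\mathbf j|\mathbf x}$. Below, "with high probability" means with probability tending to one uniformly in $(\mathbf x,\mathbf j)$.

By Chebyshev's inequality, with high probability $T_{\mathbf Y}$ and $\hat\mu$ are within the smallest retained radius of $P^Q_Y$ and $P^Q_{Y,Z}$ respectively. Both choices above then exist, and the adopted rule serves $Q$. There are finitely many test channels and rules. By the union bound, it suffices to analyse one fixed test channel with one fixed rule that serves $Q$.

A memoryless conditional law is uniform on each conditional type class. Hence the selected sequences $\mathbf U^N$ have exactly the memoryless law $P_{U^N|Y}$ given $(\mathbf Y,\mathbf Z)$. With high probability, the joint type of all the sequences is therefore within $o(1)$ of $P^QP_{U^N|Y}$.

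Consider layer $l\le\ell$, decoded using the true $\mathbf U^{l-1}$. Let $c$ be a constant depending only on the alphabets. By the standard type bounds [13], an entry has the required joint type with probability at least $(n+1)^{-c}2^{-nI_T(U_l;Y|U^{l-1})}$. The selected entry is thus among those examined, with high probability.

Put $i_Y=I_Q(U_l;Y|U^{l-1})$ and $i_Z=I_Q(U_l;Z|U^{l-1})$, so that $i_Y-i_Z=r_l(Q)$. With high probability,

$$I_T(U_l;Y|U^{l-1})\le i_Y+\gamma/2,\qquad I(\mathbf U_l;\mathbf Z|\mathbf U^{l-1})\ge i_Z-\gamma/2,$$

where the second quantity is again empirical. Given $(\mathbf U^{l-1},T)$, the list is independent of $\mathbf Z$. Each entry therefore reaches empirical information $i_Z-\gamma/2$ with probability at most $(n+1)^c2^{-n(i_Z-\gamma/2)}$.

Bin indices play no part in selecting $\mathbf U_l$. So, for $T$ as above, the expected number of other examined entries that reach this value and share its bin is at most

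$$(n+1)^c\,2^{n(r_l(Q)+2\gamma-\rho_l-4\gamma)}\le(n+1)^c\,2^{-n\gamma}.$$

All $\ell$ layers are thus decoded with high probability. By (4) and the law of large numbers, the distortion is at most $D+3\epsilon$ with high probability. Hence $D^{(n)}\le D+3\epsilon+o(1)$. As $\epsilon$ is arbitrary, the theorem follows. ∎

## V. Proof of Theorem 2

### A. Achievability

Scale the distortion so that $d_{\max}=1$. We may assume $D\le1$, since otherwise no rate is needed. Fix $\rho>R_L^*(D)$. As in [1], [7], we let descriptions take values in the set of maps $\mathcal Z\to\widetilde{\mathcal X}$.

**Lemma 8.** *For every $\eta>0$, there is such a description $V$ with*

$$I_Q(V;Y|Z)\le\frac\rho\eta\Big(D+\eta-\mathbb E_Q\,d(X,V(Z))\Big)\qquad\text{for all }Q\in\mathscr Q.$$

*Proof.* The continuous function

$$I_Q(V;Y|Z)+\frac\rho\eta\big(\mathbb E_Q\,d(X,V(Z))-D\big)$$

is convex in $P_{V|Y}$ and concave in $Q$. For a given $Q$, take $V=\zeta(U,\cdot)$, where $(U,\zeta)$ attains the inner minimum in $R_L^*(D)$. The value is then at most $\rho$. By the minimax theorem, one $P_{V|Y}$ gives a value at most $\rho$ for all $Q$. ∎

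*The descriptions.* Let $m=\lceil L^2\rceil$ and $\eta_k=e^{-kL/m}$ for $0\le k\le m$. Thus $\eta_0=1$ and $\eta_m=\epsilon$. Let $V_0$ be constant. For $k\ge1$, take $V_k$ from Lemma 8 with $\eta=\eta_k$, and make these descriptions conditionally independent given $Y$. Define the slack

$$s_k(Q)=D+\eta_k-\mathbb E_Q\,d(X,V_k(Z)).$$

For every $k$ and $Q$,

$$0\le s_k(Q)\le2,\qquad I_Q(V_k;Y|Z)\le\rho\,s_k(Q)/\eta_k.\tag{5}$$

*The schedule.* At time $t\ge0$, a fraction $\pi_k(t)$ of the positions will use $V_k$. Set $w_0(t)=1$, and $w_k(t)=(\eta_k/m)e^{\eta_kt}$ for $k\ge1$. Define

$$\pi_k(t)=\min\Big\{w_k(t),\ \Big(1-\sum_{k'>k}w_{k'}(t)\Big)^+\Big\}.$$

Downward induction gives $\sum_{k'\ge k}\pi_{k'}=\min\{1,\sum_{k'\ge k}w_{k'}\}$, so $\pi(t)$ is a probability vector. The second argument of the minimum is nonincreasing in $t$. Therefore, for $h>0$,

$$\pi_k(t+h)\le e^{\eta_kh}\pi_k(t).\tag{6}$$

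Put $\bar\eta(t)=\sum_k\pi_k(t)\eta_k$. Let $t_0=0$, and $t_k=\eta_k^{-1}\ln(m/\eta_k)$ for $k\ge1$. These times increase with $k$. If $t\ge t_k$, then $w_k(t)\ge1$, so $\pi(t)$ is supported on indices at least $k$. Hence

$$\bar\eta(t)\le\eta_k\qquad(t\ge t_k).\tag{7}$$

*The layers.* Take $N$ large and $h=t_m/(N-1)$. Let $K_1,\dots,K_N$ be a Markov chain, independent of everything else, with $K_l\sim\pi((l-1)h)$. Couple consecutive terms maximally, so that with $t=(l-1)h$,

$$\mathbb P(K_{l+1}=k,\ K_l\ne k)=\big(\pi_k(t+h)-\pi_k(t)\big)^+.$$

Set $U_l=(K_l,V_{K_l})$. The estimator $V_{K_l}(Z)$ gives

$$\Delta_l(Q)\le D+\bar\eta(t)-\sum_k\pi_k(t)s_k(Q).\tag{8}$$

In particular, $\Delta_N\le D+\epsilon$ on $\mathscr Q$. By (5), and since $V_0$ is constant, the first layer satisfies

$$r_1(Q)\le\sum_{k\ge1}\frac{\eta_k}{m}\cdot\frac{2\rho}{\eta_k}=2\rho.$$

A later layer carries information only when the index changes. By conditional independence, knowing other descriptions cannot increase $I_Q(V_k;Y|Z)$. Using (5), (6) and the inequality $e^{\eta h}-1\le\eta(e^h-1)$ for $0\le\eta\le1$, we get

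$$r_{l+1}(Q)\le\sum_k(e^{\eta_kh}-1)\pi_k(t)\frac{\rho s_k(Q)}{\eta_k}\le\rho(e^h-1)\sum_k\pi_k(t)s_k(Q).$$

If $\Delta_l(Q)>D+\epsilon$, then (8) shows that the last sum is less than $\bar\eta(t)$. Layer $l+1$ therefore contributes at most $\rho(e^h-1)\bar\eta(t)$ to (1). Letting $N\to\infty$ and using (7),

$$\frac{\Lambda(\mathscr Q,D+\epsilon)}{\rho}\le2+\int_0^{t_m}\bar\eta(t)\,dt\le2+\sum_{k=1}^m\eta_{k-1}(t_k-t_{k-1}).\tag{9}$$

To evaluate this, write $\lambda_k=\eta_kt_k$. Then $\lambda_0=0$, and $\lambda_k=\ln m+kL/m$ for $k\ge1$. The last sum in (9) equals

$$\lambda_m+(e^{L/m}-1)\sum_{k=1}^m\lambda_k.$$

Since $L/m\le1$, we have $e^{L/m}-1\le L/m+(L/m)^2\le(L+1)/m$. The right side of (9) is therefore at most

$$2+L+\ln m+(L+1)\Big(\ln m+\frac L2+\frac L{2m}\Big)\le\frac{L^2}2+(L+2)\Big(\frac32+\ln m\Big).$$

Theorem 1 gives $R(D+\epsilon)\le\Lambda(\mathscr Q,D+\epsilon)$. Letting $\rho\downarrow R_L^*(D)$ proves (2).

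### B. The proof of the lower bound

Fix $\gamma$ such that $1/\gamma$ is an integer at least $2$. For small $\epsilon$, put

$$L=\ln\frac1\epsilon,\qquad m=\Big\lfloor\frac{L}{\ln(1+\gamma)}\Big\rfloor,\qquad \eta_k=(1+\gamma)^{-k},\qquad b=\gamma^{-m},\qquad b_k=\frac b{\eta_k}.$$

The numbers $b_1,\dots,b_m$ are integers, and $\eta_m\ge\epsilon$.

*The source.* Let $X=(S,B)$ with $S=(S_1,\dots,S_m)$. Here $S_k$ consists of $b_k$ fair bits, $B$ is a fair bit, and all these bits are independent. Let $Y=S$ and

$$d=\mathbf 1\{\widetilde S\ne S\}+2\cdot\mathbf 1\{\widetilde B\ne B\}.$$

Then $d_{\max}=3$. Guessing $B$ at random shows that $D_0\le1$.

The output $Z$ consists of the jammer's action and a partly erased copy of $X$. There are $2m+1$ actions.

- The *idle* action erases $B$.
- The *heavy* action $k$ erases $S_k$.
- The *light* action $k$ erases $B$, and erases $S_k$ with probability $\eta_k$.

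Under a strategy $Q$, let $a_k$ and $c_k$ be the probabilities of the heavy and light actions $k$. Then $S_k$ is erased with probability $e_k=a_k+\eta_kc_k$, and $B$ is erased with probability $1-\sum_ka_k$. At most one component of $S$ is erased at any position.

*The maximin rate.* Given any $Q\in\mathscr Q$, let $U$ reveal each $S_k$ independently with probability $\theta_k=\eta_kc_k/e_k$, where $0/0=0$. Then

$$I_Q(U;Y|Z)\le\sum_ke_k\theta_kb_k=b\sum_kc_k\le b.$$

The distortion of the best estimator is at most $\sum_ke_k(1-\theta_k)+1-\sum_ka_k=1$. Hence

$$R_L^*(1)\le b.\tag{10}$$

*A differential inequality.* Let $R>R(1+\epsilon)$. Take an $(n,R)$ code whose source-averaged distortion is at most $1+2\epsilon$ under all jamming strategies. We use only jammers whose actions are i.i.d. and independent of the source.

For $e\ge0$ with $\sum_ke_k\le1$, form $\mathbf S^\circ$ from $\mathbf S$ as follows. Independently at each position, erase component $k$ with probability $e_k$, and erase nothing with the remaining probability. Define

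$$f(e)=\tfrac1nH(M|\Theta,\mathbf S^\circ).$$

This is a polynomial in $e$, and $0\le f(e)\le R$. If every position is given its own erasure vector, the entropy is affine in each of these vectors. Differentiating one position at a time gives

$$\partial_kf(e)=\frac1n\sum_iI(M;S_{k,i}|\Theta,\mathbf S^\circ_{\setminus i},S_{\setminus k,i})=b_k-\frac1n\sum_iH(S_{k,i}|M,\Theta,\mathbf S^\circ_{\setminus i},S_{\setminus k,i}),$$

where $S_{\setminus k,i}$ denotes the other components at position $i$.

Given the erasure pattern, the actions and $\mathbf B$ are independent of $(\mathbf S,M,\Theta)$. So the $i$th entropy on the right is the decoder's uncertainty about $S_{k,i}$ when this component is erased. By Fano's inequality, its error probability in that event, averaged over $i$, is at least $1-(\partial_kf+1)/b_k$. An erased $B$ costs expected distortion $1$. Therefore

$$1+2\epsilon\ge\sum_ke_k\Big(1-\frac{\partial_kf(e)+1}{b_k}\Big)+1-\sum_ka_k.$$

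Rearranging,

$$\sum_k\eta_ke_k\big(\partial_kf(e)+1\big)\ge b\Big(\sum_k\eta_kc_k-2\epsilon\Big).\tag{11}$$

*A path of jammers.* Set $e_k(t)=(\gamma/m)e^{-\eta_kt}$. Along this path, the left side of (11) equals

$$-\frac{d}{dt}\Big[f(e(t))+\sum_ke_k(t)\Big].$$

For $0\le k\le m$, now put $\lambda_k=\big(\ln\frac{\gamma}{m\eta_k}\big)^+$ and $t_k=\lambda_k/\eta_k$. Both sequences are nondecreasing and start at zero.

For $t\in(t_{k-1},t_k)$, we have $e_k(t)\ge\eta_k$. At such a time, take $c_k=1-\gamma$, and let every other light action have probability zero. For each $k'$, take $a_{k'}=e_{k'}(t)-\eta_{k'}c_{k'}$. These numbers are nonnegative and sum to at most $\gamma$. Assigning the remaining probability to the idle action gives a strategy with erasure vector $e(t)$.

Integrate (11) over $[0,t_m]$. The bracketed function lies in $[0,R+1]$, so

$$\frac{R+1}b\ge(1-\gamma)\sum_{k=1}^m\eta_k(t_k-t_{k-1})-2\epsilon t_m.$$

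Here $\epsilon t_m\le L$, and

$$\eta_k(t_k-t_{k-1})=\lambda_k-\frac{\lambda_{k-1}}{1+\gamma}\ge\frac{\gamma\lambda_k}{1+\gamma}.$$

For fixed $\gamma$ and $\epsilon\to0$,

$$\sum_{k=1}^m\lambda_k\ge\frac{m(m+1)}2\ln(1+\gamma)-m\ln\frac m\gamma\ge(1-o(1))\frac{L^2}{2\gamma}.$$

Letting $R\downarrow R(1+\epsilon)$ and using (10), we obtain

$$\Gamma(\epsilon/3)\ge\frac{R(1+\epsilon)}b\ge\Big(\frac{1-\gamma}{1+\gamma}-o(1)\Big)\frac{L^2}2.$$

Since $\ln(3/\epsilon)\sim L$ and $\gamma$ can be arbitrarily small, this and (2) prove the theorem. ∎

### C. Comparison with the minimax bound

With $d_{\max}=1$, Lemma 8 for $\eta=\epsilon$ gives $R_U^*(D+\epsilon)\le(1+1/\epsilon)R_L^*(D)$.

This order is attained. Take the source of Section V-B with one component, with $\eta_1=4\epsilon<1$, and with $b=\eta_1b_1$ for a large integer $b_1$. Inequality (10) still holds. To achieve distortion $1+\epsilon$ under the light action, $U$ must determine $S$ with error probability at most $\tfrac14$. Under the heavy action, Fano's inequality then gives $I(U;Y|Z)=I(U;S)\ge\tfrac34b_1-1$. Hence $R_U^*(1+\epsilon)\ge 3b/(16\epsilon)-1$.

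## VI. Proof of Theorem 4

By Theorem 1, it suffices to show $R^*(D)\le R$ for every $R>R(D)$. In part (a), we turn a code into a layered test channel suited to one prescribed sequence of strategies. In part (b), a minimax argument removes the dependence on the sequence.

*Part (a):*

**Lemma 9.** *Let $Q_1,\dots,Q_N$ be invariant strategies of a conditionally degraded AVRS, with a common $Y$-marginal $P$. For every $R>R(D)$ and $\delta>0$, some layered test channel satisfies*

$$\sum_{l=1}^Nr_l(Q_l)\le R,\qquad \Delta_l(Q_l)\le D+\delta\quad(1\le l\le N).$$

*Proof.* For each label value $\alpha$, we keep track of the best channel seen so far. Set $\kappa_\alpha(1)=1$. For $l>1$, set $\kappa_\alpha(l)=l$ if, on label $\alpha$, the channel of $Q_{\kappa_\alpha(l-1)}$ is a degraded version of that of $Q_l$. Otherwise set $\kappa_\alpha(l)=\kappa_\alpha(l-1)$.

Let $\bar Z_l$ be the output of the channel that agrees with the channel of $Q_{\kappa_\alpha(l)}$ on each label $\alpha$. The output determines the label, so degrading maps for different labels can be combined. Thus $P^{Q_l}_{Z|Y}$ is a degraded version of $P_{\bar Z_l|Y}$. We can also couple the outputs into a Markov chain

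$$Y=:\bar Z_{N+1}\to\bar Z_N\to\dots\to\bar Z_1.$$

Take an $(n,R)$ code with source-averaged distortion at most $D+\delta$ under all jamming strategies. Let $\mathbf Y$ be i.i.d. with law $P$, generate the $\bar{\mathbf Z}_l$ memorylessly, and write $\bar M=(M,\Theta)$. The chain rule gives

$$nR\ge I(\bar M;\mathbf Y|\bar{\mathbf Z}_1)=\sum_{l=1}^NI(\bar M;\bar{\mathbf Z}_{l+1}|\bar{\mathbf Z}_l)\ge\sum_{l=1}^N\sum_{i=1}^nI(\bar M,\bar{\mathbf Z}_{l,\setminus i};\bar Z_{l+1,i}|\bar Z_{l,i}).$$

The last step uses independence of the positions and subadditivity of entropy.

Choose the position $i$ uniformly at random, and put $Y=Y_i$ and $\bar U_l=(i,\bar M,\bar{\mathbf Z}_{l,\setminus i})$. This defines a layered test channel. The earlier layers are generated from $\bar U_l$ by independent noise, so

$$R\ge\sum_lI(\bar U^l;\bar Z_{l+1}|\bar Z_l)=\sum_l\big[I(\bar U^l;Y|\bar Z_l)-I(\bar U^l;Y|\bar Z_{l+1})\big]=\sum_lI(\bar U_l;Y|\bar U^{l-1},\bar Z_l).\tag{12}$$

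Under i.i.d. jamming with $Q_l$, we have the Markov chain $(X_i,Z_i)\to Y_i\to(\bar M,\mathbf Z_{\setminus i})$. An estimator holding $(\bar U_l,Z_i)$ can simulate $\mathbf Z_{\setminus i}$ by degrading $\bar{\mathbf Z}_{l,\setminus i}$, and can then run the decoder. The least distortion attainable from $(\bar U^l,Z)$ under $Q_l$ is therefore at most $D+\delta$.

It remains to replace $\bar Z_l$ in (12) by the actual side information. On each label, we move every layer back to the step at which its channel appeared. That is, we define

$$U_k=\big(A,\ (\bar U_l:\kappa_A(l)=k)\big).$$

Since $\kappa_\alpha(l)\le l$, the tuple $U^l$ determines $\bar U^l$. Hence $\Delta_l(Q_l)\le D+\delta$.

For fixed $\alpha$, the indices $l$ with $\kappa_\alpha(l)=k$ form an interval that starts at $k$, or there are none. In the first case, $U^{k-1}$ is equivalent to $\bar U^{k-1}$ on label $\alpha$. Throughout that interval, $\bar Z_l$ has the channel of $Q_k$ on this label. The chain rule now gives

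$$r_k(Q_k)=\sum_\alpha\mathbb P(A=\alpha)\sum_{l:\,\kappa_\alpha(l)=k}I(\bar U_l;Y|\bar U^{l-1},\bar Z_l,A=\alpha).$$

Summing over $k$ yields the right side of (12). ∎

*Part (b):*

We need two properties of layered test channels.

First, two channels with $N$ layers can be *time-shared*, by choosing between them with an independent coin that is included in $U_1$. Every $r_l$ and $\Delta_l$ is then the corresponding convex combination.

Second,

$$\Delta_{l-1}(Q)-\Delta_l(Q)\le d_{\max}\sqrt{r_l(Q)}.\tag{13}$$

Indeed, the least expected distortion under a posterior for $X$ is $d_{\max}$-Lipschitz in total variation. By the inequalities of Pinsker and Jensen, the expected distance between the posteriors given $(U^l,Z)$ and $(U^{l-1},Z)$ is at most $\sqrt{I_Q(U_l;X|U^{l-1},Z)}$. By data processing, this is at most $\sqrt{r_l(Q)}$.

Fix a feasible $P$ and $\epsilon,\gamma>0$. Put $h=(R+\gamma)/(\epsilon N_0)$, where the integer $N_0$ is large enough that

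$$hd_{\max}\sqrt{N_0R}<\gamma,\qquad hd_{\max}\le\gamma.$$

For a test channel $\Pi$ with $N\le N_0$ layers, define

$$F(\Pi;Q_1,\dots,Q_N)=\sum_{l=1}^N\big[r_l(Q_l)+h(\Delta_{l-1}(Q_l)-D)\big].$$

Suppose the $Q_l$ are invariant and have a common marginal. Apply Lemma 9, then (13) and the Cauchy–Schwarz inequality, and let $\delta\to0$. This gives

$$\inf_\Pi F(\Pi;Q_1,\dots,Q_N)\le R+hd_{\max}\sqrt{N_0R}.\tag{14}$$

The left side is concave on $\mathscr Q^N$. It is unchanged when one element of $G$ acts on all the $Q_l$, because the input of $\Pi$ can be relabelled. Averaging over $G$ therefore cannot decrease it. Averaging turns strategies with a common marginal into invariant strategies with a common marginal. Thus (14) holds on all of $\mathscr Q(P)^N$.

We use Fan's minimax theorem [15] in the following form. Let $F(\Pi,q)$ be continuous and concave in $q$ on a compact convex set. If the family $\{F(\Pi,\cdot)\}$ is closed under convex combinations, then $\inf_\Pi\max_qF=\max_q\inf_\Pi F$. Time-sharing supplies the hypothesis. Hence, for each $1\le N\le N_0$, there is a channel $\Pi_N$ with $N$ layers and

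$$\bar F(\Pi_N):=\sum_{l=1}^N\max_{Q\in\mathscr Q(P)}\big[r_l(Q)+h(\Delta_{l-1}(Q)-D)\big]\le R+\gamma.\tag{15}$$

Some terms in (15) may be negative, so we must still choose $N$ suitably. For a channel $\Pi$ with $N$ layers, let $E(\Pi)=\max_{Q\in\mathscr Q(P)}\Delta_N(Q)$. Every term of $\bar F(\Pi)$ is at least $h(E(\Pi)-D)$. By the choice of $h$, it follows that $E(\Pi_{N_0})\le D+\epsilon$.

Let $\Pi_0$ have no layers. If $E(\Pi_0)\le D+\epsilon$, then $\Lambda(\mathscr Q(P),D+\epsilon)=0$. Otherwise, take the least $N$ with $E(\Pi_N)\le D+\epsilon$. Append a constant layer to $\Pi_{N-1}$. This increases $\bar F$ by at most $hd_{\max}\le\gamma$, and leaves $E>D+\epsilon$.

Time-share this channel with $\Pi_N$. The value of $E$ is continuous in the time-sharing weight, and $\bar F$ is convex in it. We thus obtain a channel $\Pi$ with

$$E(\Pi)=D+\epsilon,\qquad \bar F(\Pi)\le R+2\gamma.$$

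Every term of $\bar F(\Pi)$ is now nonnegative. The $l$th term is also at least $r_l(Q)$ for each $Q\in\mathscr Q(P)$ with $\Delta_{l-1}(Q)>D+\epsilon$. Therefore $\Lambda(\mathscr Q(P),D+\epsilon)\le R+2\gamma$. As $P$, $\epsilon$ and $\gamma$ are arbitrary, $R^*(D)\le R$. ∎

## VII. Conclusion

For finite-alphabet AVRSs, with shared randomness or a stochastic encoder, we found the worst-case price of an unknown jamming strategy to leading order. It is a factor $(\tfrac12+o(1))\ln^2(1/\epsilon)$ in rate, at excess distortion $\epsilon d_{\max}$. The layered code that achieves it is exactly optimal for conditionally degraded side information. We have not shown that $R(D)=R^*(D)$ outside this class, and it would be useful to know how far the equality extends. Our achievability proof needs randomness at the encoder, and the price under deterministic codes remains to be determined.

## Appendix A: The Rates of the Two-Bit Source

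Let $\varphi(u)=1-h_2(u)$ for $u\in[\tfrac12,1]$, and $\varphi(u)=0$ for $u\in[0,\tfrac12]$. This function is convex and nondecreasing. By Fano's inequality, if $S$ can be guessed from $U$ with success probability $u$, then $I(U;S)\ge\varphi(u)$.

Under any strategy, $S$ is erased with some probability $e\in[\tfrac12,1]$, and $B$ is erased with probability $2(1-e)$. The marginal of $Y$ is always uniform. Flips of the two bits form a symmetry group, whose invariant strategies are those independent of $X$. These induce channels from $Y$ to $Z$ that are equivalent to erasure channels. So Theorem 4 applies with a constant label.

*Lower bound.* Take a layered test channel that is feasible in (1) at level $D+\epsilon<\tfrac34$, and put $v'=2(1-D-\epsilon)$. Let $I_l=I(U^l;S)$, and let $u_l$ be the best probability of guessing $S$ from $U^l$. The invariant strategy with erasure probability $e$ has

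$$r_l=e(I_l-I_{l-1}),\qquad \Delta_l=1-eu_l.$$

Let $e_l$ be the supremum of those $e\in[\tfrac12,1]$ with $eu_{l-1}<v'/2$, or zero if there are none. The sum in (1) is at least

$$\sum_le_l(I_l-I_{l-1})=\int_0^1\sum_{l:\,e_l\ge e}(I_l-I_{l-1})\,de.$$

Put $e'=\max(e,\tfrac12)$, and let $\ell$ be the first index with $e'u_\ell\ge v'/2$. Every $l\le\ell$ has $e_l\ge e'\ge e$. The integrand is therefore at least $I_\ell\ge\varphi(v'/(2e'))$. Let $\epsilon\to0$, substitute $u=v/(2e)$, and integrate by parts:

$$R(D)\ge\frac{\varphi(v)}2+\frac v2\int_{1/2}^v\frac{\varphi(u)}{u^2}\,du=\frac v2\int_{1/2}^v\frac{\varphi'(u)}u\,du.\tag{16}$$

*Upper bound.* Take $\tfrac12=u_0<u_1<\dots<u_N=v$. Let $S\to U_N\to\dots\to U_1$ be a cascade of binary symmetric channels with $\mathbb P(U_l=S)=u_l$. Every strategy, including one that depends on $X$, satisfies

$$\Delta_l\le1-eu_l,\qquad r_l\le e\big(\varphi(u_l)-\varphi(u_{l-1})\big).$$

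For the first inequality, estimate an erased $S$ by $U_l$, and guess at random when no description is available. For the second, $I(U_l;S|U^{l-1},Z=z)$ is a concave symmetric function of the law of $S$ given $z$. It is thus largest at the uniform law, and it vanishes when $S$ is shown.

Hence $\Delta_N\le D$, and $\Delta_{l-1}>D$ forces $e<v/(2u_{l-1})$. The sum in (1) is at most

$$\sum_l\frac v{2u_{l-1}}\big(\varphi(u_l)-\varphi(u_{l-1})\big).$$

Refining the partition gives equality in (16). Formula (3) follows from $\varphi'(u)=\log_2\frac u{1-u}$, $\operatorname{Li}_2'(u)=-\ln(1-u)/u$, and $\operatorname{Li}_2(\tfrac12)=\pi^2/12-\tfrac12\ln^22$.

*The earlier bounds.* Action $0$ requires guessing probability at least $v$, and hence $I(U;S)\ge\varphi(v)$. Such a description costs at least $\varphi(v)/2$ under action $0$, and at least $\varphi(v)$ under action $1$. So $R_L^*\ge\varphi(v)/2$ and $R_U^*\ge\varphi(v)$. A binary symmetric description with success probability $v$ attains the latter bound.

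Against an announced strategy, use success probability $u=v/(2e)$ instead, or no description if $u\le\tfrac12$. The cost is at most $e\varphi(u)=\frac v2\varphi(u)/u$. This is at most $\varphi(v)/2$, because $\varphi(u)/u$ is nondecreasing.

Finally, $1/v<1/u<2$ inside the last integral of (16). This gives $\varphi(v)/2<R(D)<\varphi(v)$.

## Appendix B: Nonexistence of a Finite-Letter Formula

A finite-letter formula is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. By (3), it suffices to show that $\operatorname{Li}_2$ is not definable on any open subinterval of $(0,1)$. We use the differential forms of Ax [20]. A general treatment of related questions is given in [21].

We need the following consequence of Wilkie's theorem [18], in the form given by Jones and Wilkie [19]. Suppose $z_1(x)$ is definable in $\mathbb R_{\exp}$ on an open interval. Then, on a subinterval, it belongs to a tuple of analytic functions $z_1,\dots,z_n$ that satisfy $n$ equations

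$$p_k(z_0,\dots,z_n,e^{z_0},\dots,e^{z_n})=0,\qquad z_0=x.$$

Here the $p_k$ are real polynomials, and the Jacobian of the system with respect to $(z_1,\dots,z_n)$ is nonsingular.

Suppose this holds with $z_1=\operatorname{Li}_2$. By adjoining two equations and renumbering, we may assume that $z_2=\ln x$ and $z_3=\ln(1-x)$. The Jacobian remains nonsingular.

The functions $x,z_2,z_3$ are algebraically independent over $\mathbb R$. Indeed, by analytic continuation around $0$ and $1$, a polynomial relation would persist after adding arbitrary integer multiples of $2\pi i$ to $z_2$ and to $z_3$. The polynomial must then be zero.

Let $K$ be the field generated over $\mathbb R$ by all the $z_i$ and $e^{z_i}$. By implicit differentiation, $K$ is closed under $'=d/dx$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R$. In $\Omega$, the forms $dx,dz_2,dz_3$ are linearly independent over $K$. Define

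$$\omega_i=\frac{de^{z_i}}{e^{z_i}}-dz_i,\qquad \beta=dz_1+\frac{z_3}x\,dx.$$

The forms $\omega_i$ are closed. Taking differentials of the equations and inverting the Jacobian shows that $dx$ and the $\omega_i$ span $\Omega$.

The $K$-linear map $dg\mapsto g'$ annihilates $\beta$ and every $\omega_i$, and it sends $dx$ to $1$. Hence $\beta$ lies in the span of the $\omega_i$. Choose a basis of this span from among the $\omega_i$, including the nonzero form $\omega_3=-dx/(1-x)-dz_3$. Write $\beta=\sum_ic_i\omega_i$ in this basis.

Apply the Lie derivative $\mathcal L(f\,dg)=f'\,dg+f\,d(g')$. Direct calculation gives $\mathcal L\omega_i=0$ and $\mathcal L\beta=\omega_3/x$. Thus $c_3'=1/x$, and all other $c_i'$ vanish. So $\beta-z_2\omega_3$ is a real linear combination of the $\omega_i$, and it is closed. However,

$$d(\beta-z_2\omega_3)=\frac{dz_3\wedge dx}x+\frac{dz_2\wedge dx}{1-x}+dz_2\wedge dz_3\ne0.$$

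This contradiction completes the proof of Theorem 6. ∎
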